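# Corruption-Robust Contextual Search Against a Fixed Lipschitz Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lipschitz contextual search, a learner guesses the values of an unknown function $f:[0,1]^d\to[0,1]$ at adversarial contexts. She is told only whether each guess was too high, and up to $C$ answers are false. Zuo (2024) gave algorithms whose dependence on the horizon $T$ matches the minimax rates: $T^{(d-1)/d}$ for the absolute loss with $d\ge2$ and, up to a logarithm, $T^{d/(d+1)}$ for the pricing loss. This work determines how far these bounds can be improved when $f$ does not change with the horizon. For each loss, one corruption-robust algorithm beats the minimax rate by an unbounded factor on *every* Lipschitz function, without knowing $C$ or the Lipschitz constant. A matching construction identifies, by a series test, the rates that a single function can force at all large horizons. The test takes different forms for $d=1$, $d=2$ and $d\ge3$. For pricing, no deterministic seller can obtain the improvement.

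## 1 Introduction

Suppose a seller offers a different product to the same buyer every day. The buyer's valuation is a Lipschitz function $f$ of the product's features. The seller sees only whether the product sold, and some of these reports may be false. Mao, Paes Leme and Schneider (2018) found the minimax regret without false reports, and Zuo (2024) designed algorithms that tolerate an unknown number of them.

The lower bounds behind these results first fix the horizon $T$. They then build a function that is rough at exactly the scale the learner reaches after $T$ rounds. A buyer, however, has one valuation function however long the seller stays in business, and a Lipschitz function cannot be rough at all scales. This work asks how much regret one function can cause.

**Loss functions.** The *absolute loss* of a guess $q$ is $|q-f(x)|$, and its *pricing loss* is $f(x)-q\,\mathbb 1\{q\le f(x)\}$. Put
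$$p=d\ \text{ for the absolute loss }(d\ge2),\qquad p=d+1\ \text{ for the pricing loss }(d\ge1).$$
These are the cases in which the minimax regret is polynomial, and its order is $T^{1-1/p}$. Throughout, $k=\lfloor\log_2T\rfloor$.

### 1.1 Contributions

Call a rate $R(T)$ *forceable* if every learner has, on some 1-Lipschitz function and without corruptions, regret at least $R(T)$ for all sufficiently large $T$.

**Theorem 1.** *Let $(v_k)$ be positive and nonincreasing. The rate $T^{1-1/p}v_k^{1/p}$ is forceable if and only if the following series converges:*
$$\sum_k v_k^2\quad(d=1),\qquad \sum_k\frac{v_k}{\log(k+2)}\quad(d=2),\qquad \sum_kv_k\quad(d\ge3).\tag{1}$$

| Loss | Dimension | Minimax rate | Critical rate $R^*$ | $R^*/(\log\log T)^\gamma$ is forceable iff |
|---|---|---|---|---|
| Absolute | $d=2$ | $T^{1/2}$ | $T^{1/2}/(\log T)^{1/2}$ | $\gamma>0$ |
| Absolute | $d\ge3$ | $T^{(d-1)/d}$ | $T^{(d-1)/d}/(\log T)^{1/d}$ | $\gamma>1/d$ |
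| Pricing | $d=1$ | $T^{1/2}$ | $T^{1/2}/(\log T)^{1/4}$ | $\gamma>1/4$ |
| Pricing | $d=2$ | $T^{2/3}$ | $T^{2/3}/(\log T)^{1/3}$ | $\gamma>0$ |
| Pricing | $d\ge3$ | $T^{d/(d+1)}$ | $T^{d/(d+1)}/(\log T)^{1/(d+1)}$ | $\gamma>1/(d+1)$ |

*Table 1: Consequences of Theorem 1.*

The lower bound (Theorem 4) uses one context sequence for all horizons, and it applies to randomized learners who know $T$. The upper bounds (Theorems 2 and 3) let the adversary choose new contexts and corruptions for each horizon. Corruptions add $3C$ to the absolute loss, compared with $O(C\log T)$ in Zuo (2024). They add $\widetilde O(CT^{1/(d+1)})$ to the pricing loss, the same order as there up to logarithms. Proposition 6 shows that the pricing improvement requires randomization.

### 1.2 Related Work

Corruptions in linear contextual search were studied by Krishnamurthy et al. (2021), Paes Leme, Podimata and Schneider (2022), Gupta et al. (2025), and Castiglioni and Stradi (2026). Coccia, Bernasconi and Celli (2026) handle an unknown Lipschitz constant in bilateral trade.

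Lower bounds for a fixed target are classical in statistical learning (Antos and Lugosi, 1998; Bousquet et al., 2021), where they are usually required to hold for infinitely many sample sizes. Under that requirement, every rate that is $o(T^{1-1/p})$ can be forced here (Remark 2). The series test arises from asking for all large horizons.

### 1.3 Comparison with previous work

The closest ideas come from online regression, where the learner sees the exact value $f(x_t)$. In one dimension, Long (2000) built hard functions by stacking perturbations at many scales. The revised version of Doron-Arad, Mehalel and Mossel (2026, Theorem A.6) uses Sobolev energy to show that the $d$-th powers of the errors can be made summable when $d\ge3$. It also uses logarithmic bumps to show that this fails when $d=2$. Section 5 uses both stacking and logarithmic bumps. Those results do not address one-bit feedback, corruptions or pricing.

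The algorithms combine several known tools:

- the window median of Paes Leme et al. (2022);
- experts indexed by the rounds at which they change (Ben-David, Pál and Shalev-Shwartz, 2009);
- the square-function estimate of Dorronsoro (1985);
- Zuo's agnostic checks, made at random times as in apple tasting (Helmbold, Littlestone and Long, 2000);
- ascending price searches (Kleinberg and Leighton, 2003).

The pruning of the dyadic tree for $d=2$ is in the spirit of Cohen et al. (1999).

## 2 Problem Formulation

The function $f:[0,1]^d\to[0,1]$ satisfies $|f(x)-f(y)|\le L\|x-y\|_\infty$. The learner knows the range $[0,1]$ but not $L$. Zuo's setting, after division by $L$, is the case $L=1$. Round $t$ has three steps.

1. The adversary shows a context $x_t$, which may depend on the past.
2. The learner guesses a real number $q_t$.
3. Having seen $q_t$, the adversary reports $\mathbb 1\{q_t>f(x_t)\}$ or its complement.

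The complement is reported at most $C$ times, and $C$ is hidden from the learner. Write $\mathrm{Reg}_T(f,C)$ for the supremum of the expected total loss over such adversaries.

**Definition.** A nonnegative sequence $(v_k)$ is *thin* if it tends to $0$ and the series (1) for the given $d$ converges.

Thinness is preserved by sums, constant multiples and changes to finitely many terms.

**Notations.** The dyadic cubes of *level* $l$ partition $[0,1]^d$ and have side $\mathtt{len}(Q)=2^{-l}$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$ and $L$. The symbol $O(\cdot)$ hides absolute constants. The logarithm $\log$ is binary.

## 3 Algorithm for Absolute Loss

### 3.1 Experts

An *expert* $E$ is a finite program consisting of a *radius* $\rho_E>0$ and a list of instructions. Each instruction names a round, a level and an affine function. The expert keeps a function $g$, initially zero. When the named round arrives, it adds the affine function to $g$ on the dyadic cube of the named level that contains the current context.

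The expert's forecast $g_E$ is $g(x_t)$, clipped to an interval $Y_t$. Except in Section 4.2, $Y_t=[0,1]$. The expert is *accurate* in round $t$ if $|g_E-f(x_t)|\le\rho_E$.

Programs are written in a prefix-free binary code, specified in Appendix A. Their lengths $|E|$ therefore satisfy $\sum_E2^{-|E|}\le1$. The family of experts does not depend on $f$ or $L$.

### 3.2 Corruption-Robust Search with Window Medians

> **Algorithm 1 ($\mathtt{WindowMedian}$).** Start with weights $\pi_E=2^{-|E|}$. In each round:
>
> 1. For $y\in Y_t$, define the bet $\beta_E(y)=\operatorname{sign}(g_E-y)\cdot\min\{1,(|g_E-y|/\rho_E-1)_+\}$.
> 2. Guess a point $\hat y_t\in Y_t$ with $\sum_E\pi_E\beta_E(\hat y_t)=0$.
> 3. Let $s=-1$ if the guess is reported too high, and $s=1$ otherwise. Multiply each $\pi_E$ by $1+s\beta_E(\hat y_t)/2$.

The sum in step 2 is continuous in $y$. It is nonnegative at the left end of $Y_t$ and nonpositive at the right end, so $\hat y_t$ exists.

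**Theorem 2.** *Let $d\ge2$. Algorithm 1 is deterministic and uses none of $L,C,T$. For every Lipschitz $f$ there is a thin sequence $(u_k)$, with $\sup_ku_k\lesssim1$, such that for all $T$ and $C$ its absolute loss satisfies*
$$\mathrm{Reg}_T(f,C)\le T^{(d-1)/d}\,u_k^{1/d}+3C.$$

*Proof sketch (details in Appendix A).*

**Step 1.** An accurate expert $E$ limits the number of errors of size at least $3\rho_E$ to $O(|E|+C)$. This holds at all radii simultaneously.

**Step 2.** Describing $f$ to accuracy $2^{-j}$ takes about $D_j$ bits, where $(2^{-jd}D_j)$ is thin. Covering numbers would only show that this sequence is bounded.

**Step 3.** The loss is dominated by the scale $j$ at which $D_j$ reaches $T$. ∎

## 4 Algorithm for Pricing Loss

### 4.1 Randomized Agnostic Checks

A seller who checks in a $T^{-1/(d+1)}$ fraction of the rounds already loses $T^{d/(d+1)}$ on a constant function. To do better, she must adapt her checking rate to $f$. The algorithm below makes checks of random sizes. It uses them to estimate the revenue lost through underpricing, and it doubles the checking rate when the estimate grows too large.

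> **Algorithm 2.** Run one phase for each $\varepsilon=2^{-j}$ in $[2^{-k/(d+1)}/k,\ k\,2^{-k/(d+1)}]$, in increasing order of $\varepsilon$. A phase sets $N=2^k\varepsilon$ and $Z=0$, and starts a new copy of $\mathtt{WindowMedian}$. In each round:
>
> 1. Obtain the guess $\hat y_t$ that $\mathtt{WindowMedian}$ would make at $x_t$.
> 2. For $i=0,\dots,j$, with probability $\varepsilon/((i+1)(i+2))$ post $\hat y_t+2^i\varepsilon$, a *check of size $i$*. With the remaining probability post the *low price* $\max(\hat y_t-\varepsilon,0)$.
> 3. If a check of size $i$ is reported sold, pass the round to $\mathtt{WindowMedian}$ with $s=1$ and add $2^i(i+1)(i+2)$ to $Z$. If the low price is reported unsold, pass the round with $s=-1$ and add $1$ to $Z$. These rounds are *surprises*. $\mathtt{WindowMedian}$ forgets all other rounds and does not count them.
> 4. If $Z\ge\Lambda N$ and this is not the last phase, start the next phase.

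Here $\Lambda$ is an absolute constant fixed in Appendix B. If $T$ is too small for the parameters to make sense, the seller posts $0$.

### 4.2 Extending to $d=1$

In one dimension, the seller cannot afford to wait for random checks to correct her coarse errors. Each phase therefore divides $[0,1]$ into $N$ dyadic *cells*. A cell may hold an *anchor* $(x',y')$, consisting of a point of the cell and an estimate of $f(x')$.

If the cell of $x_t$ has an anchor, the round is played as above with $Y_t=[y'-W,y'+W]\cap[0,1]$, where $W=T^{-2/5}$. Experts now forecast $y'+g(x_t)-g(x')$, clipped to $Y_t$, and an instruction may refer to either of the two points. A surprise deletes the anchor. If the cell has no anchor, the round is used to find one, as described in Appendix B.1.

**Theorem 3.** *Let $d\ge1$. Algorithm 2 uses $T$ but neither $L$ nor $C$. For every Lipschitz $f$ there is a thin sequence $(u_k)$, with $\sup_ku_k\lesssim1$, such that for all $T$ and $C$ its pricing loss satisfies*
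$$\mathrm{Reg}_T(f,C)\le T^{d/(d+1)}\,u_k^{1/(d+1)}+O\big(C\,T^{1/(d+1)}\log^3T\big).$$

*Proof sketch (details in Appendix B).*

**Step 1.** The counter $Z$ controls the expected loss from underpricing, so a phase costs $O(N)$ apart from corruptions.

**Step 2.** Once $N$ bits suffice to describe $f$ to accuracy $\varepsilon$, only corruptions can end a phase.

**Step 3.** The value of $N\varepsilon^d$ at the first such phase is a thin sequence in $k$. ∎

**Remark 1.** Some unbounded factor beyond $CT^{1/(d+1)}$ is necessary, by Zuo's indistinguishability argument. Suppose a seller has regret $R=o(T^{d/(d+1)})$ on $f\equiv1/2$. With probability at least $1/2$ she posts at most $4R$ prices above $1/2$. Hence $4R$ corruptions make her lose $\Omega(T)$ in expectation on $f\equiv1$.

## 5 Lower Bounds

**Theorem 4.** *Fix either loss, and let $(v_k)$ be positive, nonincreasing and thin. There are an infinite context sequence and a distribution over 1-Lipschitz functions with the following property. For every learner, even one who knows $T$ and the distribution, almost every $f$ causes expected loss at least $T^{1-1/p}v_k^{1/p}$ for all sufficiently large $T$, with no corruptions.*

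The proof hides about $2^{ld}$ random bits at every level $l$ of one function.

**Lemma 5.** *Let $(v_l)$ be nonincreasing and thin with $0<v_l\le1$, and put $\varepsilon_l=2^{-l}v_l^{1/d}$. There are $l_0$ and disjoint sets $X_l$ of $2^{ld}$ points, for $l\ge l_0$, as follows. Independent uniform signs $\xi_x$, one for each point, determine a 1-Lipschitz $f$ with values in $[1/4,3/4]$, and label each point live or dead, so that:*

1. *For $x\in X_l$, $f(x)=m_x+\xi_x\varepsilon_l\mathbb 1\{x\text{ is live}\}$. Both $m_x$ and the label of $x$ depend only on the signs of levels less than $l$.*
2. *With probability at least $1/2$, at least half of every $X_l$ is live.*

*Proof.* **Case $d\ge3$.** Choose $l_0\ge3$ with $4^d\sum_{l\ge l_0}v_l\le1$. For each $l$, take $2^{ld}$ dyadic cubes with side in $[2\varepsilon_l,4\varepsilon_l)$. Their total volume is at most $1$, so they can be placed disjointly in order of decreasing size. Let $X_l$ consist of the centers of the cubes taken for $l$, and put
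$$f=\tfrac12+\sum_l\sum_{x\in X_l}\xi_x\,(\varepsilon_l-\|\cdot-x\|_\infty)_+ .$$
All points are live.

**Case $d\le2$.** Let $X_l$ be the set of centers of the level-$l$ cubes, and put $a_l=v_l^{1/d}$. Let $w_l=1$ if $d=1$, and $w_l=(\ln l)/10$ if $d=2$. Take $l_0\ge3$ large enough that $w_l\ge1$ for $l\ge l_0$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $|\cdot|$ the Euclidean norm, define
$$\varphi_l(z)=\chi\Big(\frac1{w_l}\ln\frac1{2|z|}\Big),\qquad\varphi_l(0)=1.$$
This function is smooth. It vanishes for $|z|\ge1/2$ and equals $1$ for $|z|\le e^{-w_l}/2$. In between, $|\nabla\varphi_l|\lesssim1/(w_l|z|)$ and $|\nabla^2\varphi_l|\lesssim1/(w_l|z|^2)$. Therefore
$$\|\nabla\varphi_l\|_\infty+\|\nabla^2\varphi_l\|_\infty\lesssim e^{2w_l},\qquad\|\nabla\varphi_l\|_2^2\lesssim1/w_l .$$

Thinness gives $\sum_la_l^2/w_l<\infty$. Also $a_le^{2w_l}\to0$. This is immediate for $d=1$. For $d=2$, monotonicity and (1) imply that $v_l\,l/\log l$ is bounded, while $e^{2w_l}=l^{1/5}$.

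Start from $f_{l_0-1}\equiv1/2$. Call $x\in X_l$ live if $|\nabla f_{l-1}|\le1/4$ throughout its cube, and set
$$f_l=f_{l-1}+\varepsilon_l\sum_{x\in X_l\text{ live}}\xi_x\,\varphi_l\big(2^l(\cdot-x)\big).$$
For large $l_0$, every bump has gradient at most $1/4$, so $|\nabla f_l|\le1/2$ by induction. The uniform limit $f$ is 1-Lipschitz for $\|\cdot\|_\infty$, and $|f-1/2|\le\sum_l\varepsilon_l\le1/4$. A point of $X_l$ is a vertex of every finer grid, so later bumps vanish there. This proves property 1.

On a level-$l$ cube, the oscillation of $\nabla f_{l-1}$ is $\lesssim2^{-l}\sum_{l_0\le i<l}2^ia_ie^{2w_i}$. This is at most $1/8$ for large $l_0$. Hence $|\nabla f_{l-1}|\ge1/8$ throughout every dead cube, and the dead fraction of $X_l$ is at most $64\|\nabla f_{l-1}\|_2^2$.

The process $\|\nabla f_l\|_2^2$ is a submartingale. Its expectation is at most $\sum_{i\ge l_0}a_i^2\|\nabla\varphi_i\|_2^2$, which is at most $1/256$ for large $l_0$. By Doob's inequality, with probability at least $1/2$ it never exceeds $1/128$. This proves property 2. ∎

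*Proof of Theorem 4.* Replace $v_k$ by $\min\{1,\max(Kv_k,(k+1)^{-2})\}$ for a large constant $K$. It then suffices to prove the bound up to a factor depending only on $d$. Take $f$ from Lemma 5, and let $\mathcal G$ be the event in property 2. The required distribution will be the law of $f$ given $\mathcal G$.

Present the points of $X_{l_0},X_{l_0+1},\dots$ in order. For the absolute loss, show each point once. For pricing, show each point of $X_l$ in $\lceil1/\varepsilon_l\rceil$ consecutive rounds.

Fix $T$, the learner's random seed, and the signs of all points preceding a live $x\in X_l$. At least one value of $\xi_x$ makes $x$ *costly*, in the following sense.

- For the absolute loss, one of the values $m_x\pm\varepsilon_l$ is at distance at least $\varepsilon_l$ from the guess.
- For pricing, one of the values causes loss at least $1/4$ during the rounds of $x$. Indeed, if the seller posts a price in $(m_x-\varepsilon_l,m_x+\varepsilon_l]$ when $\xi_x=-1$, she loses $f(x)\ge1/4$. Otherwise both signs give the same transcript during these rounds, and under $\xi_x=1$ she loses at least $\min(2\varepsilon_l,1/4)$ in each of them.

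Suppose level $l$ is completed by round $T$. By Hoeffding's inequality, the probability that at least half of $X_l$ is live while fewer than $2^{ld}/8$ of its points are costly is at most $\exp(-2^{ld}/16)$.

Choose $l=l(T)$ as large as possible subject to
$$2^{ld+1}\le T\quad\text{(absolute loss)},\qquad 4\cdot2^{l(d+1)}v_k^{-1/d}\le T\quad\text{(pricing)}.$$
Then $l\le k$, so $v_i\ge v_k$ for all $i\le l$, and level $l$ is completed in time. Having $2^{ld}/8$ costly points gives loss at least $2^{ld}\varepsilon_l/8$ or $2^{ld}/32$, respectively. In both cases this is at least $R(T):=c_dT^{1-1/p}v_k^{1/p}$, for some $c_d>0$. Moreover, $2^{ld}\ge T^{1/3}$ for large $T$.

Let $F_T$ be the event, over $f$, that $\mathcal G$ holds and the learner's loss is below $R(T)$ with probability more than $1/2$ over her seed. By Markov's inequality, $\Pr(F_T)\le2\exp(-T^{1/3}/16)$. By the Borel–Cantelli lemma, almost every $f\in\mathcal G$ causes expected loss at least $R(T)/2$ for all large $T$. ∎

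*Proof of Theorem 1.* If the series converges, the nonincreasing sequence $(v_k)$ is thin, and Theorem 4 applies. If it diverges, every thin sequence satisfies $u_k<v_k$ infinitely often. By Theorem 2 or 3, no Lipschitz function then forces the rate against the corresponding algorithm. ∎

**Remark 2.** Let $v_k\downarrow0$ arbitrarily slowly. The cone construction in Lemma 5 works in every dimension if it uses only a set of levels with $\sum v_l\le4^{-d}$. Choose an infinite such set among the values of $l(T)$. The proof of Theorem 4 then forces $T^{1-1/p}v_k^{1/p}$ at infinitely many horizons. Thus no single rate $o(T^{1-1/p})$ bounds the regret on all functions.

**Proposition 6.** *Suppose a deterministic seller has regret $o(T^{d/(d+1)})$ on $f\equiv1/2$ without corruptions. Then some 1-Lipschitz $f$ satisfies $\limsup_T\mathrm{Reg}_T(f,0)/T^{d/(d+1)}=\infty$.*

*Proof.* Fix disjoint cubes $B_1,B_2,\dots$ with sides $s_m\le1/2$. Choose increasing horizons $T_m$ at which the regret on the constant function is at most $r_m=(s_m/m)^dT_m^{d/(d+1)}$. Take them large enough that $r_m\ge1$ and $n_m=\lceil(4r_m)^{1/d}\rceil^d\le T_m$.

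At horizon $T_m$, cycle through the centers of the $n_m$ equal subcubes of $B_m$. On the constant function, the seller posts a price above $1/2$ at no more than $2r_m\le n_m/2$ centers. At every other center, add a cone of slope $1$ and height $s_mn_m^{-1/d}/2$.

Doing this for all $m$ defines one 1-Lipschitz $f$. At horizon $T_m$ it produces the same transcript as the constant function. The seller's loss is therefore at least $T_ms_mn_m^{-1/d}/8\gtrsim m\,T_m^{d/(d+1)}$. ∎

## 6 Conclusion and Future Work

The polynomial rates in Lipschitz contextual search can be beaten on every function, and (1) determines by how much. Neither corruptions nor an unknown Lipschitz constant prevent the gain in the horizon term.

The algorithms use countably many experts, so they do not settle the computational part of Zuo's question about unknown $L$. This work also does not optimize the corruption term for pricing, or treat the absolute loss for $d=1$, where the regret without corruptions is at most logarithmic.

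## A Proof Details for Absolute Loss

### A.1 Counting Large Errors

**Lemma 7.** *Consider a run of $\mathtt{WindowMedian}$. Suppose that outside a set of $B$ rounds, the sign $s$ is true and the expert $E$ is accurate. Then at most $2(|E|+B)$ rounds outside that set have $|\hat y_t-f(x_t)|\ge3\rho_E$.*

*Proof.* The choice of $\hat y_t$ keeps the total weight constant, so $\pi_E\le1$ at all times.

Consider a round outside the set. If $E$ bets, then $|g_E-\hat y_t|>\rho_E$, so $g_E$ and $f(x_t)$ lie strictly on the same side of $\hat y_t$. Hence $\pi_E$ does not decrease. If the error is at least $3\rho_E$, then $|g_E-\hat y_t|\ge2\rho_E$, and $\pi_E$ is multiplied by $3/2$.

Each of the other $B$ rounds at worst halves $\pi_E$. The count $M$ therefore satisfies $2^{-|E|-B}(3/2)^M\le1$. ∎

The lemma holds on every run, so $E$ may be chosen in hindsight.

### A.2 Affine Approximation

Let $A_Q$ be the $L^2(Q)$ projection of $f$ onto affine functions. Put $\Delta_Q=A_Q-A_{\mathrm{parent}(Q)}$, with $\Delta_Q=A_Q$ at the root, and let $b_Q=\sup_Q|\Delta_Q|$. The projection fixes constants and is bounded in the supremum norm, so
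$$\sup_Q|f-A_Q|\lesssim\mathtt{len}(Q),\qquad b_Q\lesssim\mathtt{len}(Q).\tag2$$
In particular, $f(x)=\sum_{Q\ni x}\Delta_Q(x)$. The next lemma is a form of Dorronsoro's estimate.

**Lemma 8.** $\sum_Qb_Q^2\,\mathtt{len}(Q)^{d-2}\lesssim1$.

*Proof.* Extend $f$ to a compactly supported Lipschitz function $F$ on $\mathbb R^d$ with $\|\nabla F\|_2\lesssim1$. Split $F$ at frequency $2^l$, and apply Poincaré's inequality twice to the low-frequency part on each level-$l$ cube. This gives
$$4^l\sum_{Q\text{ of level }l}\int_Q|f-A_Q|^2\lesssim\int\min(4^{-l}|\omega|^4,4^l)\,|\hat F(\omega)|^2\,d\omega.$$
The right sides sum over $l$ to $\lesssim\int|\omega|^2|\hat F|^2\lesssim1$. Finally, $\Delta_Q$ is the projection of $f-A_{\mathrm{parent}(Q)}$ on $Q$, so $b_Q^2\,\mathtt{len}(Q)^d\lesssim\int_Q|f-A_{\mathrm{parent}(Q)}|^2$. ∎

### A.3 Short Accurate Experts

Integers $z$ are written in a prefix-free code of length $O(1+\log(1+|z|))$. A program begins with a header giving its parameters and its number of instructions.

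Rounds are written as gaps between consecutive instructions. By concavity, $h$ instructions within $n$ rounds spend
$$O(h\log(2+n/h))=O(h+h^{0.9}n^{0.1})\tag3$$
bits on their rounds.

An affine function is written in coordinates that rescale its cube to $[0,1]^d$. Its coefficients are integer multiples of $\tau/(d+1)$, where the tolerance $\tau$ is determined by the header and the level. An affine function bounded by $b$ on the cube can thus be given to within $\tau$ using $\lesssim1+\log(1+b/\tau)$ bits.

**Lemma 9.** *Let $d\ge2$. There are numbers $D_j\ge1$, depending on $f$, such that $D_{j+1}\ge2^{3/2}D_j$ and the sequence $(2^{-jd}D_j)$ is thin and $\lesssim1$. For every $j\ge0$ and every sequence of $n$ contexts, some expert of radius $2^{-j}/3$ and length at most $D_j+D_j^{0.9}n^{0.1}$ is accurate in all $n$ rounds.*

*Proof.* Put $\delta=2^{-j}/100$. By (2), there is an integer $\kappa\ge1$, depending only on $d$ and $L$, such that $|f-A_Q|\le\delta$ on the cubes of level $J=j+\kappa$. Only cubes of level at most $J$ are used below. Define the *height* of such a cube by $i(Q)=J-\mathrm{level}(Q)$, and note that $b_Q/\delta\lesssim2^{i(Q)}$.

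**Step 1: From marked cubes to experts.** Suppose some cubes, including the root, are *marked*, and that
$$\sum b_Q\le10\delta\quad\text{along every parent-to-child chain of unmarked cubes.}\tag4$$
The expert has one instruction for each marked cube that receives a context. It is executed at the first such round, with larger cubes first, and it brings $g$ within $\delta$ of $A_Q$ on $Q$.

Just before this instruction, $g$ is affine on $Q$ and, by (4), within $b_Q+11\delta$ of $A_Q$. So the affine correction takes $\lesssim1+\log(1+b_Q/\delta)$ bits. By (4) again, every forecast is within $12\delta\le2^{-j}/3$ of $f(x_t)$.

Let $S_j$ be $j+1$ plus the number of bits for the levels and corrections of all marked cubes. By (3), the expert has length $\lesssim S_j+S_j^{0.9}n^{0.1}$.

It suffices to choose the marks so that $(2^{-jd}S_j)$ is thin and $\lesssim1$. One can then take $D_j=K\sum_{j'\le j}2^{3(j-j')/2}S_{j'}$ with $K=K(d,L)$ large. Since $d>3/2$, the sequence $(2^{-jd}D_j)$ is the convolution of $(2^{-jd}S_j)$ with a decaying geometric sequence, and it inherits both properties.

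**Step 2: The case $d\ge3$.** Mark the root and every cube with $b_Q>\delta2^{-i(Q)/4}$. Then (4) holds. Write each level as a height, so that a marked cube of height $i$ costs $\lesssim1+i$ bits.

A fixed cube $Q$ has height $i$ for at most one $j$, and for that $j$ we have $2^{-j}\asymp\delta\asymp2^{-i}\mathtt{len}(Q)$. Bounding the indicator of being marked by $(b_Q2^{i/4}/\delta)^2$ gives
$$\sum_j2^{-jd}S_j\lesssim1+\sum_Qb_Q^2\,\mathtt{len}(Q)^{d-2}\sum_{i\ge0}(1+i)2^{-(d-5/2)i}\lesssim1.$$

**Step 3: Marking when $d=2$.** Let $w\le J$ be a power of two, recorded in the header. Mark all cubes of height at least $w$, and write their levels as heights. Together they cost $\lesssim\sum_{i\ge w}4^{J-i}(1+i)\lesssim4^j2^{-w}$ bits.

A cube of height $i<w$ has *rank* $r$ if $i+1$ is an odd multiple of $w2^{-r}$. Its level is written as a flag, the rank and the odd multiplier, in $O(1+r)$ bits. Put $\tilde b_Q=b_Q\mathbb 1\{b_Q>\delta/w\}$ and $\theta_r=1-1/(r+2)$.

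Process these cubes from height $0$ upward. Set
$$h(Q)=\tilde b_Q+\max\{h(P):P\text{ an unmarked child of }Q\},$$
where the empty maximum is $0$. Mark a cube of rank $r$ if $h(Q)\ge\delta\theta_r$. An unmarked chain has $\sum\tilde b_Q<\delta$ and contains at most $w$ cubes, so (4) holds.

Consider a marked cube $Q$ of rank $r$, and follow the maximizing children downward from it. Let $\Gamma_Q$ consist of the first $w2^{-r}$ cubes of this chain, including $Q$, or the whole chain if it is shorter. If the chain continues, its next cube is unmarked and has rank less than $r$. Therefore, with $\theta_{-1}=0$,
$$\sum_{P\in\Gamma_Q}\tilde b_P\ge\delta(\theta_r-\theta_{r-1})=\frac{\delta}{(r+1)(r+2)}.$$
By Hölder's inequality,
$$\sqrt w\sum_{P\in\Gamma_Q}(\tilde b_P/\delta)^{3/2}\ge\frac{2^{r/2}}{((r+1)(r+2))^{3/2}}\gtrsim1+r.$$
The left side also pays for the correction at $Q$, because $\log(1+b_Q/\delta)\lesssim1+(\tilde b_Q/\delta)^{3/2}$. The sets $\Gamma_Q$ are disjoint, since $Q$ is the smallest marked cube containing any member of $\Gamma_Q$. The marked cubes of height less than $w$ therefore cost
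$$\lesssim\sqrt w\sum_{b_P>\delta/w}(b_P/\delta)^{3/2}\quad\text{bits.}$$

**Step 4: Summation when $d=2$.** For $s\ge0$, put $\lambda_s=2^{-s}/100$ and $\alpha_s=\lambda_s^{1/2}\sum_{b_P>\lambda_s}b_P^{3/2}$, where $P$ ranges over cubes of all levels. Exchanging the sums and applying Lemma 8 gives $\sum_s\alpha_s\lesssim\sum_Pb_P^2\lesssim1$. With the best choice of $w$, Step 3 yields
$$4^{-j}S_j\lesssim(j+1)4^{-j}+\min_w\big(2^{-w}+w\,\alpha_{j+\log w}\big).$$

Taking $w=1$ shows that this is $\lesssim1$. Taking $w$ fixed but arbitrarily large shows that it tends to $0$. Finally, for large $j$ take $w\in[2\log j,4\log j)$. The indices $j+\log w$ are then distinct, so $\sum_j4^{-j}S_j/\log(j+2)<\infty$. ∎

### A.4 Proof of Theorem 2

Horizons with $2^k<D_0$ are covered by enlarging finitely many $u_k$. Otherwise, let $j=j(k)$ be the largest index with $D_j\le2^k$. For each $i\le j$, Lemma 9 gives an accurate expert of radius $2^{-i}/3$ and length at most $2T\cdot2^{-4(j-i)/3}$.

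Let $M_i$ count the uncorrupted rounds with error at least $2^{-i}$. Lemma 7 gives $M_i\le4T\cdot2^{-4(j-i)/3}+2C$. The total loss is therefore at most
$$C+2^{-j}T+\sum_{i=1}^j2^{-i}M_i\le3C+O(2^{-j}T).$$
So $u_k$ can be a constant multiple of $2^{k-dj(k)}$.

Since $2^k<D_{j(k)+1}$, the terms with $j(k)=j$ sum to $\lesssim2^{-d(j+1)}D_{j+1}$. Also $j(k)\le k$ and $j(k)\to\infty$. Hence $(u_k)$ is thin and $\lesssim1$. ∎

## B Proof Details for Pricing Loss

Assume that $T$ exceeds a constant depending on $d$ and $L$. Smaller horizons are covered by enlarging finitely many $u_k$. In every phase, $\varepsilon=T^{-1/(d+1)+o(1)}$ and $N=T^{d/(d+1)+o(1)}$.

### B.1 Anchors for $d=1$

Partition $[0,1]$ into dyadic *blocks* and dyadic *slots*, whose lengths are within a factor $2$ of $T^{-0.45}$ and $T^{-0.55}$ respectively. Slots refine cells, and cells refine blocks. The function $f$ varies by at most $W/4$ on a block, and by at most $\eta=\varepsilon/100$ on a slot.

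A block may hold a *reference* value $z$. Each phase starts with no anchors and no references. A round whose cell has no anchor is played as follows.

- If the block has no reference, perform the next step of a $k$-step binary search on $[0,1]$ for that block. When the search finishes, its lower endpoint becomes the reference.
- Otherwise, post the next price on the slot's *ladder*, $\max(z-W,0)+r\eta$ for $r=0,\dots,\lceil2W/\eta\rceil$.
  - If a price $q$ with $r\ge1$ is reported unsold, the cell receives the anchor $(x_t,\min(q,1))$, and the slot starts a new ladder.
  - If the first price is reported unsold, or the last is reported sold, discard the reference and all ladders in the block.

An anchor is *sound* if the last two signals on its ladder were true. A sound anchor satisfies $|y'-f(x')|\le2\eta$, whatever the reference was.

**Lemma 10.** *In a phase with $n$ surprises and $C'$ corruptions, the rounds without an anchor lose $O(N+n+C'T^{1/4})$ in total.*

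*Proof.* An uncorrupted binary search returns a reference within $W/2$ of $f$ throughout the block. Only a corrupted signal can discard such a reference. So at most $C'$ references are discarded, and the binary searches take $O(k(T^{0.45}+C'))$ rounds.

At most $N+n$ anchors are created. The number of ladders under one reference is at most $O(T^{0.1})$ plus the number of anchors created under it. Each ladder lasts at most $T^{0.1+o(1)}$ rounds.

Call a reference *low* if $f>z+4W$ somewhere on its block. The search for a low reference was corrupted. All its ladder prices lie below $f$, so every anchor created under it also needs a corruption. Ladders under low references thus occupy at most $C'T^{0.2+o(1)}$ rounds.

Under any other reference, a price at most $f(x_t)$ loses at most $5W$. This adds up to $T^{-0.3+o(1)}$ per ladder, and there are $O(T^{0.55}+C'T^{0.1}+N+n)$ ladders. A round with a price above $f(x_t)$ is corrupted, creates an anchor, or discards a reference. There are at most $N+n+2C'$ such rounds. ∎

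### B.2 Good Phases

A surprise is *sound* if its signal is true and, when $d=1$, its anchor is sound. An anchor takes part in at most one surprise, so at most $C$ surprises are unsound in total.

Let $H=1$ if $d\ge2$, and $H=2W$ if $d=1$. In a sound surprise, the sign passed to $\mathtt{WindowMedian}$ is true and $f(x_t)\in Y_t$. Moreover,
$$\varepsilon\le|\hat y_t-f(x_t)|\le H.$$

For $d=1$, define
$$\mathcal E_l=2^l\sum_{Q\text{ of level }l}b_Q^2,\qquad G_m=K\Big(\sum_l2^{-|l-m|/4}\mathcal E_l\Big)^{1/2},$$
where $K$ is a large absolute constant. By Lemma 8, $(G_m)$ is thin and $\lesssim1$. Also $G_{m+1}\le2G_m$.

Call the phase with $\varepsilon=2^{-j}$ and $N=2^m$ *good* if
$$N\varepsilon^d\ge\begin{cases}2^{-jd}D_j,&d\ge2,\\ G_m,&d=1.\end{cases}\tag5$$
This condition depends only on $f$, $k$ and $j$. The successor of a good phase is good. The last phase is good, because there $N\varepsilon^d\ge(k/2)^{d+1}$.

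**Lemma 11.** *Consider the first $n$ surprises of a good phase, and let $i\ge0$ satisfy $2^i\varepsilon\le H$. Some expert of radius $2^i\varepsilon/3$ and length at most $2^{-4i/3}(N+N^{0.9}n^{0.1})$ is accurate in all the sound ones.*

*Proof.* For $d\ge2$, apply Lemma 9 and use $D_{j-i}\le2^{-3i/2}N$.

For $d=1$, put $\lambda=2^i\varepsilon$ and
$$\tau_l=\frac{\lambda}{100}\,2^{-|l-m|/4}\max(1,2^{m-l}).$$
Consider each level-$l$ interval $Q$ with $b_Q>\tau_l$. The expert adds $\Delta_Q$, rounded to within $\tau_l$, the first time that $Q$ contains $x_t$ or the anchor point $x'$. It writes the level as $l-m$.

Level $l$ contributes at most $(\lambda/50)2^{-|l-m|/4}$ to the error in estimating $f(x_t)-f(x')$. For $l>m$, this bound is $2\tau_l$. For $l\le m$, the two points lie in the same level-$l$ interval, at distance at most $2^{-m}$, and the affine remainder there has slope at most $2^{l+1}\tau_l$. With a sound anchor, the total forecast error is at most $0.24\lambda+2\eta\le\lambda/3$.

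Apart from its round, an instruction costs $O((1+|l-m|)(b_Q/\tau_l)^2)$ bits. Direct substitution gives
$$\sum_{Q\text{ of level }l}(b_Q/\tau_l)^2=10^4\,\frac{2^{-|l-m|/2}\,\mathcal E_l}{N\lambda^2}.$$
By (5), these costs total $O(G_m^2/(K^2N\lambda^2))=O(4^{-i}N/K^2)$. The header costs $O(k)$ bits, whereas $2^{-4i/3}N\ge T^{1/3}$. Adding (3) and taking $K$ large proves the lemma. ∎

**Lemma 12.** *There is an absolute constant $\Lambda_0$ such that, at any time in a good phase with $B$ unsound surprises, $Z\le\Lambda_0(N+Bk^2/\varepsilon)$.*

*Proof.* Let $n$ count the surprises, and let $M_i$ count the sound ones with $|\hat y_t-f(x_t)|\ge2^i\varepsilon$. If $2^i\varepsilon>H$, then $M_i=0$. Otherwise, Lemmas 7 and 11 give
$$M_i\le2\cdot2^{-4i/3}(N+N^{0.9}n^{0.1})+2B.$$
Since $M_0=n-B$, it follows that $n=O(N+B)$, and then that $M_i=O(2^{-4i/3}N+B)$. Substitute these bounds into
$$Z\le n+\sum_{i=0}^j2^i(i+1)(i+2)(M_i+B).\qquad∎$$

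Algorithm 2 uses $\Lambda=2\Lambda_0$.

### B.3 Proof of Theorem 3

Let $N_*$ and $\varepsilon_*$ be the parameters of the first good phase, and put $U=Ck^3T^{1/(d+1)}$. Every phase has $1/\varepsilon\le kT^{1/(d+1)}$.

**Step 1: The counters.** By Lemma 12, a good phase can trigger the next one only if $N\le Bk^2/\varepsilon\le U$. Since $N$ doubles between phases, the executed phases satisfy $\sum N=O(N_*+U)$.

A sound surprise increases $Z$ by $O(k^2H/\varepsilon)$, which is at most $N$. An unsound one increases it by $O(k^2/\varepsilon)$. The stopping rule, together with Lemma 12 for the last phase, shows that every phase finishes with $Z=O(N+Bk^2/\varepsilon)$. On every run, therefore,
$$\sum_{\text{phases}}(N+Z)=O(N_*+U).\tag6$$
A phase has at most $Z$ surprises. So by Lemma 10, the rounds spent finding anchors also lose $O(N_*+U)$.

**Step 2: The remaining rounds.** Put $e_t=f(x_t)-\hat y_t$. The loss in such a round is at most
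$$\mathbb 1\{\text{check}\}+2\varepsilon+\mathbb 1\{\text{the low price is posted and exceeds }f(x_t)\}+e_t\mathbb 1\{e_t\ge\varepsilon\}.$$
The first two terms have conditional expectation at most $3\varepsilon$, and $\varepsilon T\le2N$. The third term is nonzero only in a surprise or a corrupted round. For the fourth,
$$e_t\mathbb 1\{e_t\ge\varepsilon\}\le2\sum_{i=0}^j2^i\varepsilon\,\mathbb 1\{e_t\ge2^i\varepsilon\}.$$
Both $x_t$ and $\hat y_t$ are fixed before the price is drawn. The right side is therefore twice the conditional expectation of the amount a check would add to $Z$ in this round if the signal were true. Corruptions suppress a total of $O(U)$ of these amounts. By (6), the expected total loss is $O(N_*+U)$.

**Step 3: Thinness.** Put $u_k=N_*\varepsilon_*^d$. Since $N_*=2^k\varepsilon_*$,
$$N_*=2^{kd/(d+1)}u_k^{1/(d+1)}\le T^{d/(d+1)}u_k^{1/(d+1)}.$$
If the first phase is good, then $u_k\le(2/k)^{d+1}$, which is a thin sequence. Otherwise, write $\varepsilon_*=2^{-j}$ and $N_*=2^m$. The preceding phase violates (5), so
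$$u_k=2^{k-j(d+1)}\lesssim2^{-(j+1)d}D_{j+1}\quad(d\ge2),\qquad u_k=2^{2m-k}<4G_{m-1}\quad(d=1).$$

For $d\ge2$, the terms $u_k$ that share a value of $j$ are distinct powers of two, so they sum to $\lesssim2^{-(j+1)d}D_{j+1}$. For $d=1$, the terms that share a value of $m$ likewise have squares summing to $\lesssim G_{m-1}^2$. Both $j$ and $m$ are at most $k$ and tend to infinity with $k$. Hence $(u_k)$ is thin and $\lesssim1$. Multiplying it by a constant gives the stated bound. ∎
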